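\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{titlesec}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\titleformat{\section}{\normalfont\large\bfseries\centering}{\thesection.}{0.5em}{}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Fc}{\mathcal F}

\title{Inference for Marginal Win Odds over All Monotone Comparison Rules\\ with Censored Time-to-Event Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The win odds of a trial depend on the rule used to compare two patients. Existing inference covers one rule, a finite list of rules, or a range of margins. We study all rules that are monotone in the outcome components. For a randomized trial with history-dependent censoring at random and positivity, we construct a confidence band for the win probabilities of all these rules at once. It is valid in finite samples if the censoring mechanism is known, and asymptotically under a product-rate condition otherwise. If the outcome densities and the likelihood ratios of the working models are bounded, its width has order $n^{-1/2}(\log n)^{3/4}$ for two continuous components, as in semi-competing risks, and $n^{-1/d}$ for $d\ge3$ continuous components. Both orders are minimax optimal for simultaneous estimation. The least win probability among rules that reward componentwise dominance is computed by a minimum cut, and with two components it equals the infimum over transitive rankings. We prove that this quantity has no uniformly root-$n$ consistent estimator, even without censoring. With bounded densities and known censoring, its minimax error lies between $\{\log n/(n\log\log n)\}^{1/2}$ and $n^{-1/2}(\log n)^{3/4}$, up to constants, for two continuous components, and is $n^{-1/d}$ up to a logarithmic factor for $d\ge3$.
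\end{abstract}

\section{Introduction}

Composite endpoints combine events of unequal importance, such as death and relapse. Win statistics handle this by comparing treated and control patients in pairs under a clinical rule \citep{Buyse2010,Pocock2012,Brunner2021}. The rule usually orders the components by priority and may include margins.

Estimation for a given rule is now well developed. \citet{Mao2018} treated fully observed outcomes. \citet{Li2026} derived the efficient influence function of the marginal win probability for semi-competing risks when censoring depends on the event history, and gave a one-step estimator that attains the bound. Related covariate-adjusted and doubly robust estimators are studied by \citet{Zhang2026} and \citet{FangLi2026}.

These results take the rule as given, although it is a value judgment. One patient may accept an early relapse in exchange for a few more weeks of life, and another may not. Both agree that living longer and also staying free of relapse longer is better. A reader of a trial therefore needs to know whether its conclusion holds for every rule consistent with that agreement. \citet{Wittkowski2004} compared patients by the componentwise order alone, which leaves all trade-offs unresolved. Closest to our aim, \citet{LiFanYang2026} defined the smallest net benefit over the rules allowed by a protocol, and developed large-sample inference for a finite list of rules and for a continuous range of thresholds. Such lists can miss a reversal: in Section~3 both hierarchies and all weighted sums give win odds $3/2$, while another monotone ranking gives $1/4$.

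In this article we allow every monotone rule and determine the statistical cost of doing so. The cost is governed by the number $d$ of continuous components. For the semi-competing risk outcome of \citet{Li2026}, $d=2$. Under bounded densities and suitable control of censoring, all rules can then be handled together at the price of a factor $(\log n)^{3/4}$ over the parametric rate. For $d\ge3$ the price is polynomial. We show that neither price can be reduced. We also show that the worst-case win probability, although a single number, cannot be estimated at the parametric rate when $d=2$, and we determine its polynomial rate for every $d\ge2$.

Several tools come from other fields. For finitely supported laws, optimizing the win probability over rankings is a scheduling problem, and Theorem~\ref{thm:range}(b) then follows from \citet{CorreaSchulz2005} and \citet{Ambuhl2009}. Our proof for general laws uses the QuickSort identity of \citet{AilonMohri2010}. The exponent $3/4$ comes from the upright matching theorem \citep{Shor1986,LeightonShor1989,RheeTalagrand1988}. That theorem describes an empirical process, and does not rule out a better estimator of a single optimized value. For this we hide a perturbation along a random monotone curve, a construction related to the hidden trails of \citet{AriasCastro2008} and \citet{BergerPeres2013}. For $d\ge3$ we use moment matching \citep{Lepski1999,CaiLow2011}.

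Section~2 defines the rules and estimands. Section~3 characterizes the range of the win odds. Section~4 gives the estimator and the band, Section~5 the minimax rates, and Section~6 a discussion. All proofs are in the Supplementary Material at the end.

\section{Setup and Comparison Rules}

Let $A\in\{0,1\}$ be the treatment, randomized with known probabilities $\pi_a(X)=P(A=a\mid X)$ given baseline covariates $X$. The outcome up to a horizon $\tau$ is a vector $Y$ in a bounded Borel set $\Y\subset\mathbb R^p$, and larger values are better. Let $F_a$ be the marginal law of the potential outcome in arm $a$. The leading example has a terminal event at $T_1$, a nonterminal event at $T_2$, and
\[
Y=(T_1\wedge\tau,\ T_2\wedge T_1\wedge\tau).
\]
Write $y\ge y'$ for the componentwise order, and $y>y'$ if in addition $y\ne y'$. An \emph{upper set} contains every point above each of its points. A \emph{lower set} is the complement of an upper set.

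A \emph{monotone rule} is a Borel function $h:\Y^2\to[0,1]$ that is nondecreasing in its first argument and satisfies $h(y,y')+h(y',y)=1$. Its win probability and win odds are
\[
\psi_h=\iint h(y,y')\,dF_1(y)\,dF_0(y'),\qquad \theta_h=\psi_h/(1-\psi_h).
\]
We use three nested classes, $\Lc\subset\Hc\subset\Hc_0$.
\begin{itemize}
\item $\Hc_0$ consists of all monotone rules. It includes every hierarchy with any additive margins, every comparison of increasing utility scores, and, for event times, the same rules at any earlier horizon.
\item $\Hc$ consists of the monotone rules with $h(y,y')=1$ whenever $y>y'$.
\item $\Lc$ consists of the \emph{rankings} $h=I(y\succ y')+I(y=y')/2$, where $\succ$ is a Borel total order that extends $>$.
\end{itemize}
The least and greatest win probabilities are
\[
\psi_-=\inf_{h\in\Hc}\psi_h,\qquad \psi_+=\sup_{h\in\Hc}\psi_h .
\]
The inequality $\psi_->1/2$ says that treatment wins however the trade-offs between components are settled. Exchanging the arms turns $\psi_+$ into $1-\psi_-$, so we concentrate on $\psi_-$.

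The observation model is that of \citet{Li2026}. The outcome is determined by the event history at a revelation time $K\le\tau$, which is $T_1\wedge\tau$ in the example. Let $H_{u-}$ denote $X$ together with the history before $u$. Given $A=a$ and the entire history, the censoring time $C$ has hazard $\lambda_a(u\mid H_{u-})$ for $u<K$. Put
\[
G_a(t)=\exp\Bigl\{-\int_0^t\lambda_a(u\mid H_{u-})\,du\Bigr\},\qquad R=I(C\ge K).
\]
We observe $n$ independent copies of $A$, $X$, $R$ and the history up to $C\wedge K$.

\section{The Range of the Win Odds}

Checking the usual rules is not enough. Suppose that $\tau>6$ and that every treated patient has outcome $(5,2)$. Let the control outcome be $(6,1)$, $(4,3)$ or $(4,1)$ with probabilities $0.4$, $0.4$ and $0.2$. Both orders of priority give $\psi_h=0.6$, and so does every weighted sum of the two times with positive weights. Ranking by $\max(y_1-5,y_2-2)$ gives $0.2$, and ranking by the corresponding minimum gives $1$. The win odds thus range from $1/4$ to infinity.

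The next theorem describes the range in general. Order pairs by $(y,y')\preceq(z,z')$ if $y\le z$ and $y'\ge z'$. Let $\mathcal V$ be the class of Borel upper sets for $\preceq$ that contain $\{y>y'\}$ and are disjoint from $\{y<y'\}$.

\begin{thm}\label{thm:range}
\textup{(a)} For any $p$ and any finite signed measures $F_1,F_0$,
\begin{equation}\label{eq:cut}
\inf_{h\in\Hc}\iint h\,dF_1\,dF_0
=\tfrac12F_1(\Y)F_0(\Y)+\tfrac12\inf_{V\in\mathcal V}(F_1\otimes F_0-F_0\otimes F_1)(V).
\end{equation}
If the measures are supported on $N$ points, the infimum is found by one minimum cut in a graph with at most $N^2+2$ vertices.

\textup{(b)} If $p=2$ and $F_1,F_0$ are probability laws, then $\psi_-=\inf_{h\in\Lc}\psi_h$ and $\psi_+=\sup_{h\in\Lc}\psi_h$.
\end{thm}

With two components, therefore, the extremes do not depend on intransitive preferences. This fails for $p=3$. Let $F_0$ be uniform on the unit vectors $e_i$, and $F_1$ uniform on the vectors $f_i=(1,1,1)-e_i$. Declaring all incomparable pairs tied gives $\psi_h=5/6$. A ranking can have $e_i\succ f_i$ for at most one $i$, because $f_i>e_j$ for $i\ne j$. Hence every ranking gives at least $8/9$.

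\section{Estimation and Simultaneous Inference}

\subsection{Cross-Fitted Outcome Distributions}

We apply the usual augmentation \citep{vanderLaanRobins2003} to the whole law of $Y$, so that one fit serves every rule. Let $P_a(\cdot\mid X)$ be the conditional law of $Y$ in arm $a$. Let $P_a(\cdot\mid H_{u-})$ be its conditional law given the history and $K\ge u$.

Split the sample into folds $\mathcal I_1,\ldots,\mathcal I_V$ of sizes $n_v$. For each fold, fit $\widehat\lambda_a$ and subprobability kernels $\widehat P_a$ on the other folds. Let $\widehat G_a$ be the survival weight of $\widehat\lambda_a$, and put
\[
d\widehat M_a(u)=dI(C\le u,\,C<K)-I(C\wedge K\ge u)\,\widehat\lambda_a(u\mid H_{u-})\,du .
\]
Each subject contributes the signed measure
\begin{equation}\label{eq:Gamma}
\Gamma_a=\widehat P_a(\cdot\mid X)+\frac{I(A=a)}{\pi_a(X)}
\left\{\frac{R\,\delta_Y}{\widehat G_a(K)}
+\int_0^{K\wedge C}\frac{\widehat P_a(\cdot\mid H_{u-})}{\widehat G_a(u)}\,d\widehat M_a(u)
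-\widehat P_a(\cdot\mid X)\right\},
\end{equation}
where $\delta_Y$ is the point mass at $Y$. The estimators are
\[
\widehat F_a=\frac1n\sum_{i=1}^n\Gamma_{a,i},\qquad
\widehat\psi_h=\iint h\,d\widehat F_1\,d\widehat F_0,\qquad
\widehat\psi_-=\inf_{h\in\Hc}\widehat\psi_h .
\]
The choice $\widehat P_a=0$ is allowed and gives inverse-probability weighting.

\subsection{A Simultaneous Confidence Band}

We use the following conditions.
\begin{enumerate}
\item[(A1)] The number of folds is fixed and $n_v\ge n/(2V)$. For a known $\kappa>0$, the quantities $\pi_a(X)$, $G_a(K)$ and $\widehat G_a(K)$ are at least $\kappa$.
\item[(A2)] The set $\Y$ is partitioned into finitely many Borel pieces. On each piece, some $k\le d$ of the coordinates determine the point and the order, and the restriction of $F_a$ has density at most $M$ in those coordinates.
\item[(A3)] The fitted kernels satisfy $\widehat P_a(\cdot\mid X)\le MP_a(\cdot\mid X)$ and $\widehat P_a(\cdot\mid H_{u-})\le MP_a(\cdot\mid H_{u-})$.
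\end{enumerate}
For semi-competing risks with bounded hazards, (A2) holds with $d=2$. The pieces are the triangle $\{y_2<y_1<\tau\}$, two line segments, and the point $(\tau,\tau)$. Condition (A3) holds if, in addition, the true event hazards are bounded away from zero and the fitted ones are bounded. Further components with finitely many values do not increase $d$.

Let $\|\cdot\|$ be the total variation norm. Let $E_a$ integrate over $X$ and the uncensored history in arm $a$, with the fits held fixed. The nuisance error is
\[
e_n=\max_{a,v}\left[E_a\int_0^K(\widehat\lambda_a-\lambda_a)^2\,du\ \cdot\
E_a\int_0^K\|\widehat P_a(\cdot\mid H_{u-})-P_a(\cdot\mid H_{u-})\|^2\,du\right]^{1/2}.
\]
It is zero when the censoring mechanism is known and used.

Let $\mathcal U$ be the class of Borel upper and lower sets, let $b=1+2\kappa^{-2}$, and draw independent fair signs $\varepsilon_i$. For $0<\alpha<1$ define
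\[
\mathcal R_{a,v}=\sup_{U\in\mathcal U}\Bigl|\frac1{n_v}\sum_{i\in\mathcal I_v}\varepsilon_i\Gamma_{a,i}(U)\Bigr|,
\qquad
w_a=\sum_{v=1}^V\frac{n_v}n\left[2\mathcal R_{a,v}+3b\Bigl\{\frac{2\log(4V/\alpha)}{n_v}\Bigr\}^{1/2}\right],
\]
and put $\widehat w=\|\widehat F_0\|w_1+w_0$. Finally, let
\[
r_{n,d}=\begin{cases}
n^{-1/2},&d\le1,\\
n^{-1/2}(\log n)^{3/4},&d=2,\\
n^{-1/d},&d\ge3.
\end{cases}
\]

\begin{thm}\label{thm:band}
\textup{(a)} Under \textup{(A1)}, with probability at least $1-\alpha$,
\[
\sup_{h\in\Hc_0}|\widehat\psi_h-\psi_h|\le\widehat w+(1+b)e_n/\kappa .
\]
\textup{(b)} Under \textup{(A1)--(A3)},
\[
E\widehat w\le C_1r_{n,d},\qquad
E\sup_{h\in\Hc_0}|\widehat\psi_h-\psi_h|\le C_1(r_{n,d}+Ee_n),
\]
where $C_1$ depends only on $\alpha$, $\kappa$, $V$, $M$ and the partition of $\Y$.
\end{thm}

With known censoring, the intervals $\widehat\psi_h\pm\widehat w$ cover all the $\psi_h$ simultaneously at every sample size. If $e_n=o_p(n^{-1/2})$, the intervals $\widehat\psi_h\pm(\widehat w+n^{-1/2})$ do so asymptotically. Coverage does not require (A2) or (A3).

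The band remains valid for a hierarchy, margin or utility chosen after seeing the data. It also gives an interval of the same width around $\widehat\psi_-$ for $\psi_-$, and likewise for the infimum over any subclass of $\Hc_0$. Intersecting with $[0,1]$ and applying $\psi\mapsto\psi/(1-\psi)$ gives intervals for the win odds.

For computation, each $\Gamma_{a,i}$ may be replaced by an average of independent signed point masses, as in \eqref{eq:draw} below. Theorem~\ref{thm:band} continues to hold, and $\widehat\psi_-$ and $\widehat w$ are then obtained from minimum cuts.

\section{Minimax Rates}

We now ask whether another estimator could do better. Suppose that $p=d\ge2$ and that the components of $Y$ are event times that determine the history. Fix known randomization and censoring mechanisms that satisfy (A1); the absence of censoring is allowed. Fix a partition of $\Y$ in which one piece contains an open cube of $\mathbb R^d$. Let $\mathcal P$ be the class of laws satisfying (A2), with $M$ sufficiently large. Define
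\[
\mathfrak R_n(\mathcal C)=\inf_{(\widetilde\psi_h)}\sup_{\mathcal P}E\sup_{h\in\mathcal C}|\widetilde\psi_h-\psi_h|,
\qquad
\mathfrak R_n^-=\inf_{\widetilde\psi}\sup_{\mathcal P}E|\widetilde\psi-\psi_-|,
\]
where the infima are over all estimators.

\begin{thm}\label{thm:minimax}
In this setting there are constants $c,C_1>0$ such that, for all large $n$:

\textup{(a)} $c\,r_{n,d}\le\mathfrak R_n(\Lc)\le\mathfrak R_n(\Hc_0)\le C_1r_{n,d}$;

\textup{(b)} if $d=2$,
\[
c\left(\frac{\log n}{n\log\log n}\right)^{1/2}\le\mathfrak R_n^-\le C_1\frac{(\log n)^{3/4}}{n^{1/2}};
\]

\textup{(c)} if $d\ge3$, then $c\,n^{-1/d}(\log n)^{-1+1/d}\le\mathfrak R_n^-\le C_1n^{-1/d}$.
\end{thm}

The lower bounds also hold when the censoring mechanism is unknown. Part (a) shows that the estimator of Section~4 has the optimal order, even if attention is restricted to rankings.

Part (b) contrasts with the efficiency theory for a fixed rule. Each $\psi_h$ is estimable at rate $n^{-1/2}$, but their infimum is not, uniformly over $\mathcal P$. The obstruction is already present at $F_1=F_0$. A difference between the arms can be spread over about $\log n$ scales along an unknown monotone curve. No test finds it reliably, yet the ranking that follows the curve collects a contribution from every scale.

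\section{Discussion}

The comparison rule need not be fixed in order to draw valid conclusions from a win analysis. For death and one nonterminal event, under the conditions of Theorem~\ref{thm:band} and with $e_n$ negligible, all monotone rules can be assessed together at a nearly parametric rate. The least favorable value is computable, and rankings come arbitrarily close to it. With three or more continuous components the rate is polynomially slower for every estimator. In that case root-$n$ precision requires further restrictions on the rules or on the outcome laws.

Some limitations remain. The rate for simultaneous estimation is sharp, but we have not determined the exact logarithmic factor for $\psi_-$. For $d=2$ its exponent lies between $1/2$ and $3/4$. The constants in the band come from bounded-difference inequalities and are conservative, and we report no numerical study. With estimated censoring, the results depend on the product error $e_n$ and on censoring at random.

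\section*{Supplementary Material}

Below, $c$ and $C_1$ are positive constants that may change from line to line, and $\lesssim$ hides such constants. Expectations of suprema are outer expectations where needed.

\subsection*{S1. Proof of Theorem \ref{thm:range}}

\emph{Part (a).} Let $g:\Y^2\to[0,1]$ be nondecreasing for $\preceq$, equal to $1$ on $\{y>y'\}$, and equal to $0$ on $\{y<y'\}$. Then $h(y,y')=\{g(y,y')+1-g(y',y)\}/2$ belongs to $\Hc$. Every $h\in\Hc$ arises in this way, with $g=h$. Moreover,
\[
\iint h\,dF_1\,dF_0=\tfrac12F_1(\Y)F_0(\Y)+\tfrac12\int g\,d(F_1\otimes F_0-F_0\otimes F_1).
\]
Since $g=\int_0^1I(g>t)\,dt$ and $\{g>t\}\in\mathcal V$, we obtain \eqref{eq:cut}.

For a finite support, an admissible set of support pairs extends to a member of $\mathcal V$ with the same trace: take its upper closure and add $\{y>y'\}$. The extension avoids $\{y<y'\}$ because that is a lower set. The problem is therefore to find a closure of minimum weight among the incomparable or equal support pairs. This is a minimum cut problem \citep{Picard1976}.

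\emph{Part (b).} We first remove ties. Let $h\in\Hc$ and $\Omega=\{(y,y'):y_1<y_1',\ y_2>y_2'\}$. For $0<t<1$ and $(y,y')\in\Omega$, put $h^t(y,y')=I\{h(y,y')>t\}$ and $h^t(y',y)=1-h^t(y,y')$. On comparable pairs put $h^t=h$. If $y\le z$ are both incomparable with $y'$, then $(y,y')$ and $(z,y')$ are either both in $\Omega$ or both in its transpose. It follows that $h^t\in\Hc$. Since $h=\int_0^1h^t\,dt$, it suffices to treat rules for which $s=2h-1$ equals $\pm1$ off the diagonal.

Let $\mu=(F_1+F_0)/2$, and start with the single cell $\Y$. In each round, for every cell $D$ with $\mu(D)>0$, draw a pivot $z$ from $\mu(\cdot\mid D)$. Split $D$ into the three ordered cells on which $s(\cdot,z)$ equals $-1$, $0$ and $1$. Let $s_k$ compare points of different cells after $k$ rounds by the order of the cells, and points of the same cell by $s$.

A split changes the comparison of $y$ and $y'$ exactly when $y,y',z$ form a cycle under $s$. The change is $-2o(y,y',z)$, where
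\[
o(y,y',z)=s(y,y')\,I(y,y',z\text{ form a cycle}).
\]
The function $o$ changes sign when any two arguments are exchanged. Its integrals over $D^3$ against $F_1\otimes F_0\otimes F_1$ and $F_1\otimes F_0\otimes F_0$ therefore vanish. Hence $E\iint s_k\,dF_1\,dF_0=\iint s\,dF_1\,dF_0$ for all $k$.

Let $u_k$ be the $\mu\otimes\mu$ measure of the distinct pairs that share a cell. Among three distinct points, at least one separates the other two when used as the pivot. A pivot equal to one member of a distinct pair also separates it. By exchangeability, $Eu_{k+1}\le(2/3)Eu_k$.

Now order each cell lexicographically. Monotonicity of $h$ ensures that no split places $y$ below $y'$ when $y>y'$, so the result is a ranking. Its expected win probability differs from $\psi_h$ by at most $4Eu_k\le4(2/3)^k$. Letting $k\to\infty$ proves both identities. \qed

\subsection*{S2. Random Signs on Upper Sets}

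For independent uniform points $Z_i$ in $[0,1]^k$, put
\[
S_k(N)=E\sup_U\Bigl|\sum_{i\le N}\varepsilon_iI(Z_i\in U)\Bigr|,
\]
where $U$ ranges over upper sets. By Jensen's inequality, deleting points independently of the signs cannot increase such an expectation. We use the upright matching theorem \citep{Shor1986,LeightonShor1989,RheeTalagrand1988}, which in its dual form, obtained from Hall's theorem, states that
\begin{equation}\label{eq:shor}
cN^{1/2}(\log N)^{3/4}\le S_2(N)\le C_1N^{1/2}(\log N)^{3/4},\qquad N\ge2 .
\end{equation}
Divide $[0,1]^k$ into $m^k$ equal half-open cells, and give each cell $Q$ an independent sign $\varepsilon_Q$. Put $T_k(m)=E\max_U|\sum_{Q\subset U}\varepsilon_Q|$, where $U$ ranges over upper sets that are unions of cells.

\begin{lem}\label{lem:signs}
For every $k$, $S_k(N)\lesssim Nr_{N,k}$. For large $m$, $T_2(m)\ge cm(\log m)^{3/4}$, and $T_k(m)\ge cm^{k-1}$ if $k\ge3$.
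\end{lem}

\begin{proof}
The first claim is L\'evy's inequality for $k\le1$ and \eqref{eq:shor} for $k=2$. For $k\ge2$ the grid has at most $4^{m^{k-1}}$ upper sets, since each two-dimensional slice is a staircase. An upper set cuts at most one cell on each diagonal chain, so the cut cells have volume at most $k/m$. Their union is a difference of two grid upper sets. Bernstein's inequality and a union bound show that
\begin{equation}\label{eq:boundary}
E\sup_U\#\{i\le N:Z_i\text{ lies in a cell cut by }U\}\lesssim N/m+m^{k-1}.
\end{equation}
For $k\ge3$, approximate $U$ from inside on the grids $m=2^j\le N^{1/k}$. By the same bounds, the increment at level $j$ contributes at most a constant times $(N2^{j(k-2)})^{1/2}+2^{j(k-1)}$. Summing, and using \eqref{eq:boundary} at the last level, gives $S_k(N)\lesssim N^{1-1/k}$.

Some value of the coordinate sum is shared by at least $cm^{k-1}$ cells, and these cells are pairwise incomparable. Let $U$ consist of those with positive sign and all cells with a larger sum. This gives $T_k(m)\ge cm^{k-1}$.

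For $k=2$, take a Poisson process with one point per cell on average. By \eqref{eq:shor} and \eqref{eq:boundary}, its expected maximum over grid upper sets is at least $cm(\log m)^{3/4}$. Number the points within each cell. The $j$th points occupy the cells independently with probability $p_j=P\{\mathrm{Poisson}(1)\ge j\}$, and their contribution is at most $T_2(m)$. They can also be matched, cell by cell, with a subset of a Poisson process having $2p_j$ points per cell on average. By \eqref{eq:shor}, their contribution is then at most $C_1p_j^{1/2}m(\log m)^{3/4}$. Thus, for every $j_0$,
\[
cm(\log m)^{3/4}\le j_0T_2(m)+C_1m(\log m)^{3/4}\sum_{j>j_0}p_j^{1/2}.
\]
The series converges, so a large fixed $j_0$ proves the claim.
\end{proof}

\subsection*{S3. Proof of Theorem \ref{thm:band}}

Fix an arm and a fold, and condition on the training sample. Since $\int_0^K\widehat\lambda_a/\widehat G_a\,du\le\kappa^{-1}-1$, the term in braces in \eqref{eq:Gamma} has norm at most $2/\kappa$. Hence $\|\Gamma_a\|\le b$.

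We first bound the bias. For $U\in\mathcal U$, the identity $R/\widehat G_a(K)=1-\int_0^{K\wedge C}d\widehat M_a/\widehat G_a$ and known randomization give
\[
E\Gamma_a(U)-F_a(U)=E_a\int_0^K\frac{G_a}{\widehat G_a}(\lambda_a-\widehat\lambda_a)
\{\widehat P_a(U\mid H_{u-})-I(Y\in U)\}\,du .
\]
Conditioning on the history replaces $I(Y\in U)$ by $P_a(U\mid H_{u-})$. By the Cauchy--Schwarz inequality, the bias is at most $e_n/\kappa$ in absolute value, uniformly in $U$.

Let $D_{a,v}=\sup_{U\in\mathcal U}|n_v^{-1}\sum_{i\in\mathcal I_v}\Gamma_{a,i}(U)-E\Gamma_a(U)|$. Symmetrization gives $ED_{a,v}\le2E\mathcal R_{a,v}$. Changing one subject and its sign changes $D_{a,v}$ and $\mathcal R_{a,v}$ by at most $2b/n_v$. Apply McDiarmid's inequality to both variables, with error probability $\alpha/(4V)$ each, and sum over arms and folds. With probability at least $1-\alpha$,
\[
\Delta_a:=\sup_{U\in\mathcal U}|(\widehat F_a-F_a)(U)|\le w_a+e_n/\kappa,\qquad a=0,1 .
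\]
For $h\in\Hc_0$,
\[
\widehat\psi_h-\psi_h=\iint h\,d(\widehat F_1-F_1)\,d\widehat F_0+\iint h\,dF_1\,d(\widehat F_0-F_0).
\]
Each section of $h$ is an average of indicators of sets in $\mathcal U$. Therefore $|\widehat\psi_h-\psi_h|\le\|\widehat F_0\|\Delta_1+\Delta_0$, which proves (a).

For (b), it suffices to show that $E\mathcal R_{a,v}\lesssim r_{n,d}$. Let $|\Gamma_a|$ be the total variation measure. Use (A3) and condition on the history again. The martingale term contributes at most
\[
M\,E_a\Bigl\{\delta_Y\int_0^K(\lambda_a+\widehat\lambda_a)\frac{G_a}{\widehat G_a}\,du\Bigr\}\le\frac{2M}{\kappa}F_a
\]
to $E|\Gamma_a|$. The other terms contribute at most $(2M+\kappa^{-1})F_a$. Thus $E|\Gamma_a|\le C_1F_a$.

Given $\Gamma_a$, draw $Z$ from the subprobability measure $|\Gamma_a|/b$, discarding the draw with the remaining probability. Let $\sigma$ be the sign of $\Gamma_a$ at $Z$. Then
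\begin{equation}\label{eq:draw}
\Gamma_a=E(b\sigma\delta_Z\mid\Gamma_a).
\end{equation}
By Jensen's inequality, $n_vE\mathcal R_{a,v}\le bE\sup_U|\sum_i\varepsilon_iI(Z_i\in U)|$.

Treat the pieces in (A2) separately. On each piece, $Z$ has bounded density in $k\le d$ coordinates. Replacing $n_v$ by a Poisson variable with mean $2n_v$ loses at most a factor two. The resulting process is a thinning of a homogeneous Poisson process with intensity $C_1n$. Lemma~\ref{lem:signs}, applied to upper sets and by reflection to lower sets, completes the proof.

An average of draws $b\sigma\delta_Z$ has the same mean as $\Gamma_a$ and satisfies the same two bounds on $\|\Gamma_a\|$ and $E|\Gamma_a|$. The proof therefore applies to it as well. \qed

\subsection*{S4. Proof of Theorem \ref{thm:minimax}, Parts (a) and (c)}

All upper bounds follow from Theorem~\ref{thm:band} with $\widehat\lambda_a=\lambda_a$ and $\widehat P_a=0$.

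In the lower bounds, $X$ is independent of the outcomes and $F_0$ is fixed. The trial data can then be simulated from $n$ uncensored draws from $F_1$, so we may give those draws to the estimator.

Inside the open cube choose three disjoint small cubes $S=[\underline s,\overline s]$, $B$ and $S'$. We require that no point of $B$ is above $\underline s$ or below $\overline s$, and that $S'$ lies below every point of $B$. For a Borel upper set $U$, rank outcomes first by the nondecreasing function
\[
I(y\in U,\ y\ge\underline s)-I(y\notin U,\ y\le\overline s),
\]
and then lexicographically. This ranking $h_U$ satisfies
\begin{equation}\label{eq:hU}
h_U(y,y')=I(y\in U),\qquad y\in S,\ y'\in B .
\end{equation}

\emph{Part (a).} Let $F_0$ be uniform on $B$. Divide each of $S$ and $S'$ into $k=m^d$ cells, with $m=\lceil(2n)^{1/d}\rceil$, and pair the cells of $S$ with those of $S'$. For independent signs $\varepsilon_Q$, let $F_1$ spread mass $(1+\varepsilon_Q/2)/(2k)$ uniformly on the cell $Q\subset S$, and mass $(1-\varepsilon_Q/2)/(2k)$ on its partner. For a grid upper set $U$, \eqref{eq:hU} shows that $\psi_{h_U}$ is a known constant plus $(4k)^{-1}\sum_{Q\subset U}\varepsilon_Q$.

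Let $I_Q$ indicate that no observation falls in $Q$ or its partner. These indicators are independent of the signs, and $EI_Q\ge1/2$. Given the data and the signs of the visited pairs, the other signs are still independent and fair. Reversing all of them, and using the triangle inequality, bounds the Bayes risk below by
\[
\frac1{4k}E\max_U\Bigl|\sum_{Q\subset U}I_Q\varepsilon_Q\Bigr|\ge\frac{T_d(m)}{8k}\ge c\,r_{n,d}.
\]
The last two steps use Jensen's inequality and Lemma~\ref{lem:signs}.

\emph{A common reduction.} For (b) and (c), let $F_0$ have mass $\beta$ in $S$ and be uniform on $B$ otherwise. Let $F_1=F_0+D$, where $D$ is supported in $S$ and has total mass zero. Since $\iint h\,dF_0\,dF_0=1/2$,
\begin{equation}\label{eq:linear}
\psi_h=\frac12+\int\Bigl\{\int h(y,y')\,dF_0(y')\Bigr\}\,dD(y).
\end{equation}
For $h=h_U$, the inner integral on $S$ equals $(1-\beta)I(y\in U)$ plus a nondecreasing function with values in $[0,\beta]$. Hence
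\begin{equation}\label{eq:reduction}
\psi_-\le\frac12+(1-\beta)D(U)+\beta\sup_{U'}D(U'),
\end{equation}
where $U'$ ranges over upper sets.

\emph{Part (c).} Let $m=\lceil(n/\log n)^{1/d}\rceil$. In the grid on $S$ choose $2k$ pairwise incomparable cells, with $k$ of order $m^{d-1}$, and arrange them in pairs. Under $F_0$ each has mass $m^{-d}$, so $\beta$ has order $1/m$. Under $F_1$ the cells of pair $i$ have masses $m^{-d}(1\pm\vartheta_i)$, where $|\vartheta_i|\le1$. Both laws are uniform within cells.

Put $T=m^{-d}\sum_i|\vartheta_i|$. Apply \eqref{eq:linear}, and apply \eqref{eq:reduction} to the upper closure of the cells of negative $D$-mass. This gives
\[
\tfrac12-T\le\psi_-\le\tfrac12-(1-2\beta)T,\qquad\text{so}\qquad\psi_-=\tfrac12-T+O(m^{-2}).
\]

For every even $q$ there are two laws on $[-1,1]$ whose first $q$ moments agree and whose first absolute moments differ by at least $c/q$ \citep[Lemma~1]{CaiLow2011}. Take $q=2\lceil10\log n\rceil$, and draw the $\vartheta_i$ independently from one law or from the other.

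The number of observations in a pair is binomial with mean at most $2\log n$, whatever the $\vartheta_i$. With probability tending to one, all these numbers are at most $q$. On that event the likelihood is a product of polynomials of degree at most $q$ in the separate $\vartheta_i$. The two mixture laws of the data therefore have total variation distance tending to zero.

The two prior means of $T$ differ by at least $c/(mq)$. Both $m^{-2}$ and the prior standard deviations, which are at most $m^{-d}k^{1/2}$, are of smaller order. Thus $\mathfrak R_n^-\ge c/(mq)$, as claimed. \qed

\subsection*{S5. Proof of Theorem \ref{thm:minimax}, Part (b)}

Place a rotated square in $S$, with coordinates $(x,z)\in[0,1]^2$ given by $y=y_0+c(z+x,z-x)$. For a $1$-Lipschitz function $\gamma$ on $\mathbb R$, the set $U_\gamma=\{z>\gamma(x)\}$ is an upper set. Every upper set meets each line of constant $x$ in an upper half-line, possibly empty or full. Let $F_0$ have density $\beta$ in these coordinates, and put $\eta=1/200$ and $\beta=\eta/100$. We identify $D$ with its density.

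\emph{Step 1: the prior.} Let $J=\lfloor(\log_2n)/4\rfloor$. Let $\omega$ be a power of two with $c_0/2<\omega J^{1/2}\le c_0$, for a small constant $c_0$, and put $\ell_j=\omega2^{-j}$.

For $j=1,\ldots,J$, attach independent variables, uniform on $[-1,1]$, to the nodes $i2^{-j}$ of $[0,1]$. Let $\varphi_j$ be their linear interpolation. Let $g_1$ be an independent constant, uniform on $[1/4,3/4]$, and define
\[
g_{j+1}=g_j+\eta\ell_j\varphi_j,\qquad g=g_{J+1}.
\]
These curves take values in $(0,1)$, and $|g-g_j|\le2\eta\ell_j$.

Let $W_j(z,z')$ equal $1$ if $z$ and $z'$ lie in the same half of a dyadic interval of length $\ell_j$. Let it equal $-1$ if they lie in opposite halves, and $0$ otherwise. Orthogonality of Haar functions gives
\begin{equation}\label{eq:haar}
\int W_j(z,z')\,dz=0,\qquad
\int W_j(z,z')W_k(z,z'')\,dz=I(j=k)\,\ell_jW_j(z',z'').
\end{equation}
For an amplitude $\rho\le n^{-1/2}$ chosen below, set
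\[
D(x,z)=\rho\sum_{j=1}^J\ell_j^{-1}\varphi_j(x)\,W_j\{z,g_j(x)\}.
\]
Then $D$ has total mass zero and $|D|\le2^{J+1}\rho/\omega\to0$. Hence $F_1=F_0+D$ gives a law in $\mathcal P$ for large $n$.

\emph{Step 2: the change in $\psi_-$.} For all $x$ and $z'$,
\begin{equation}\label{eq:column}
\Bigl|\int_{z'}^1D(x,z)\,dz\Bigr|\le\rho J/2 .
\end{equation}
In particular $|D(U)|\le\rho J/2$ for every upper set.

Fix $x$. Since $\varphi_j(x)$ has mean zero and is independent of $g_j(x)$,
\[
E\Bigl\{\varphi_j\int_g^1W_j(z,g_j)\,dz\Bigr\}=-E\Bigl\{\varphi_j\int_{g_j}^gW_j(z,g_j)\,dz\Bigr\}.
\]
Given all node variables, $g_j(x)$ is uniform modulo $\ell_j/2$. Thus $g$ and $g_j$ lie in the same half-interval except with probability at most $4\eta$. In that case the last integral equals $g-g_j$. Otherwise it differs from $g-g_j$ by at most $4\eta\ell_j$. Also,
\[
E\{\varphi_j(g-g_j)\}=\eta\ell_jE\varphi_j^2\ge\eta\ell_j/6 .
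\]
The preceding expectation is therefore at most $-\eta\ell_j(1/6-16\eta)\le-\eta\ell_j/12$. Summing over $j$ gives $ED\{z>g(x)\}\le-\eta\rho J/12$.

The curve $g$ need not be $1$-Lipschitz, but $E\int(g')^2\le\eta^2\omega^2J\le c_0^2$. On the set where the uncentered maximal function of $g'$ is at most $1$, the curve is $1$-Lipschitz, and it extends from that set to a $1$-Lipschitz function $\gamma$. By the Hardy--Littlewood inequality, the remaining set has expected length at most $C_1c_0^2$. Choose $c_0$ so that this is at most $\eta/24$. By \eqref{eq:column},
\[
E\inf_\gamma D(U_\gamma)\le-\eta\rho J/24 .
\]
The infimum lies in $[-\rho J/2,0]$. Hence the event $\mathcal E=\{\inf_\gamma D(U_\gamma)\le-\eta\rho J/48\}$ has prior probability at least $\eta/24$. On $\mathcal E$, \eqref{eq:reduction} gives
\begin{equation}\label{eq:gap}
\psi_-\le\tfrac12-\eta\rho J/100 .
\end{equation}
When $D=0$, we have $\psi_-=1/2$.

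\emph{Step 3: the overlap of two draws.} Mark an independent copy of the construction with a tilde. Let $\Fc_j$ be generated by $g_1$, $\widetilde g_1$ and the node variables of both copies at levels below $j$. Let $\mathcal D_j$ be the collection of dyadic intervals of length $2^{-j}$ in $[0,1]$. By \eqref{eq:haar},
\begin{equation}\label{eq:overlap}
\frac n\beta\iint D\widetilde D=t\sum_{j=1}^J\sum_{I\in\mathcal D_j}\xi_I,\qquad
t=\frac{n\rho^2}{\beta\omega},\qquad
\xi_I=2^j\int_I\varphi_j\widetilde\varphi_jW_j(g_j,\widetilde g_j)\,dx .
\end{equation}
We will bound the exponential moment of this sum.

Define the normalized gap and slope
\[
\delta_j=(g_j-\widetilde g_j)/\ell_j,\qquad s_j=2^{-j}\delta_j',
\]
and let $\mathcal A_j=\{x:|\delta_j(x)|\le1\}$. The slope is constant on each $I\in\mathcal D_j$, and
\begin{equation}\label{eq:recursion}
\delta_{j+1}=2\delta_j+2\eta(\varphi_j-\widetilde\varphi_j),\qquad
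s_{j+1}=s_j+\eta2^{-j}(\varphi_j-\widetilde\varphi_j)' .
\end{equation}
The first recursion shows that $\mathcal A_{j+1}\subset\mathcal A_j$.

For $I\in\mathcal D_j$ put $a_I=2^j|I\cap\mathcal A_j|$. Then $|\xi_I|\le a_I$ and $E(\xi_I\mid\Fc_j)=0$. Since $\delta_j$ is linear on $I$, we have $a_I\le\min(1,2/|s_j|)\le3/(1+|s_j|)$. Therefore
\begin{equation}\label{eq:Q}
\sum_{I\in\mathcal D_j}a_I^2\le3Q_j,\qquad\text{where}\qquad
Q_j=2^j\int_{\mathcal A_j}\frac{dx}{1+|s_j(x)|}.
\end{equation}

\emph{Step 4: the expected future overlap.} For $I\in\mathcal D_j$ define
\[
Y_I=E\Bigl\{\sum_{k=j+1}^J2^k\int_{I\cap\mathcal A_k}\frac{dx}{1+|s_k(x)|}\Bigm|\Fc_{j+1}\Bigr\}.
\]
We claim that
\begin{equation}\label{eq:green}
0\le Y_I\le\Lambda a_I,\qquad\Lambda=C_1J^{1/2}\log J .
\end{equation}
Fix a nondyadic $x$ and let $m=k-j-1\ge1$. Let $\sigma$ be the variable of the first copy at the node of level $j+1$ nearest to $x$. By \eqref{eq:recursion}, $\delta_k(x)$ is affine in $\sigma$, with coefficient at least $2^{m-1}\eta$. Given all other variables, the probability that $x\in\mathcal A_k$ is therefore at most $2^{1-m}/\eta$.

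Setting $\sigma$ to zero changes $s_k(x)$ by at most $\eta$, so it changes $1+|s_k(x)|$ by at most a factor two. What remains of $s_k(x)$ is $s_{j+1}(x)$ plus $\eta$ times a sum of $4m-1$ independent uniform variables. Its conditional density is at most $C_1m^{-1/2}$. For any variable $\zeta$ with such a density, splitting at $|\zeta|=m^{1/2}$ gives $E(1+|\zeta|)^{-1}\lesssim m^{-1/2}\log(2+m)$. Consequently,
\[
E\Bigl\{\frac{2^kI(x\in\mathcal A_k)}{1+|s_k(x)|}\Bigm|\Fc_{j+1}\Bigr\}
\lesssim2^jI(x\in\mathcal A_j)\frac{\log(2+m)}{(1+m)^{1/2}} .
\]
This also holds for $m=0$. Summing over $m$ and integrating over $I$ proves \eqref{eq:green}. We may assume that $\Lambda\ge1$.

\emph{Step 5: the exponential moment.} Let $Q=\sum_{j\le J}Q_j$ and $N_j=E(Q\mid\Fc_j)$. Then $N_{J+1}=Q$, $N_1\le2+2\Lambda$, and
\[
N_{j+1}-N_j=\sum_{I\in\mathcal D_j}\{Y_I-E(Y_I\mid\Fc_j)\}.
\]
Choose $t=1/(12\Lambda)$, which fixes $\rho\le n^{-1/2}$ through \eqref{eq:overlap}, and let $\nu=1/(12\Lambda^2)$. Put
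\[
X_I=t\xi_I+\nu\{Y_I-E(Y_I\mid\Fc_j)\}.
\]
Given $\Fc_j$, the variable $X_I$ has mean zero and $|X_I|\le2ta_I$. It depends only on the level-$j$ variables at the two endpoints of $I$. The terms for the even-numbered intervals are thus conditionally independent, and so are those for the odd-numbered intervals. The Cauchy--Schwarz inequality, Hoeffding's lemma and \eqref{eq:Q} yield
\[
E\Bigl\{\exp\Bigl(\sum_{I\in\mathcal D_j}X_I\Bigr)\Bigm|\Fc_j\Bigr\}
\le\exp\Bigl(4t^2\sum_{I\in\mathcal D_j}a_I^2\Bigr)\le\exp(12t^2Q_j)=\exp(\nu Q_j).
\]
Since $Q_j$ is $\Fc_j$-measurable, iteration over $j$ gives
\[
E\exp\Bigl\{t\sum_j\sum_I\xi_I+\nu(Q-N_1)-\nu Q\Bigr\}\le1 .
\]
As $\nu N_1\le1$, it follows from \eqref{eq:overlap} that
\begin{equation}\label{eq:moment}
E\exp\Bigl(\frac n\beta\iint D\widetilde D\Bigr)\le e .
\end{equation}

\emph{Step 6: conclusion.} Let $\mathbb P_0=F_0^{\otimes n}$, and let $\overline{\mathbb P}$ be the mixture of $F_1^{\otimes n}$ over the prior conditioned on $\mathcal E$. For two draws of $D$, the product of the likelihood ratios has $\mathbb P_0$-mean $(1+\beta^{-1}\iint D\widetilde D)^n$. This is nonnegative and at most the exponential in \eqref{eq:moment}. Hence
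\[
\int(d\overline{\mathbb P}/d\mathbb P_0)^2\,d\mathbb P_0\le e(24/\eta)^2=:C_2 .
\]
By the Cauchy--Schwarz inequality, every event $\mathcal B$ satisfies $\mathbb P_0(\mathcal B)\ge1/(4C_2)$ or $\overline{\mathbb P}(\mathcal B)\le1/2$. Apply this to $\mathcal B=\{\widetilde\psi<1/2-\eta\rho J/200\}$ and use \eqref{eq:gap}. We obtain $\mathfrak R_n^-\ge c\rho J$. Finally,
\[
\rho J=J\Bigl(\frac{t\beta\omega}n\Bigr)^{1/2}\ge c\Bigl(\frac J{n\log J}\Bigr)^{1/2},
\]
and $J$ has order $\log n$. \qed

\end{document}
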